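\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xo}{\mathcal{X}^{\circ}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Regret Bounds without Linearization:\\
The Price of Gradient Feedback for Riemann-Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

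\begin{abstract}
Relative Lipschitz continuity and Riemann-Lipschitz continuity extend the dimension-free regret bounds of online convex optimization to losses with large gradients. Both theories assume a global inequality that compares a gradient at one point with the Bregman divergence to every other point. We study what happens without it.

We show that a convex function is Lipschitz in the Hessian metric of a reference function exactly when its \emph{values} are Lipschitz relative to that function. Hence follow the regularized leader keeps its $O(\sqrt T)$ regret. Our main result is that no gradient method does. In dimension $n$, every randomized algorithm that sees only local information about the losses can be forced to suffer linear regret for $\tilde\Omega(\sqrt n)$ rounds. This holds even if the loss never changes, is relative strongly convex, and satisfies the global inequality for all steps that can be reversed inside the feasible set. Under this last condition we determine the minimax regret with $q$ gradients per round: it is $\tilde\Theta(\sqrt T+\min\{T,\sqrt n/q\})$. The offline oracle complexity is $\tilde\Theta(\sqrt n/\varepsilon)$ for $\varepsilon\gtrsim1/\sqrt n$, the geometric mean of the complexities of subgradient and cutting-plane methods.
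\end{abstract}

\section{Introduction}

Online convex optimization (OCO) is a repeated game on a convex set $\X\subseteq\Reals^n$. In round $t$ the player commits to $x_t\in\X$ and pays $f_t(x_t)$, where the convex function $f_t$ is chosen by an adversary. After $T$ rounds the player is compared with a point $z\in\X$ through
\[
\Regret_T(z):=\sum_{t=1}^T\big(f_t(x_t)-f_t(z)\big).
\]
For Lipschitz losses, the player gives up nothing in the worst case by replacing $f_t$ with its linearization at $x_t$ \citep{Zinkevich,ABRT}. One gradient per round is therefore as useful as the whole function.

Two theories carry the classical bounds beyond Lipschitz losses. Building on \citet{Lu}, \citet{ZPSH} call $f$ Lipschitz relative to a convex function $R$ if its subgradients $g\in\partial f(x)$ satisfy
\begin{equation}\label{eq:rel}
\ip{g}{x-y}\le L\sqrt{2D_R(y,x)}\qquad\text{for all } y\in\X,
\end{equation}
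where $D_R$ is the Bregman divergence. If $R$ varies by at most $K$, they obtain regret $O(L\sqrt{KT})$ for follow the regularized leader (FTRL), which uses whole losses. They obtain the same for dual averaging and mirror descent, which use one gradient per round. \citet{ABM} reach similar bounds for losses that are Lipschitz in a Riemannian metric, provided that $R$ is strongly convex with respect to that metric. Zhou et al.\ ask whether the two notions are equivalent. They also ask, more broadly, which conditions on the losses and on $R$ are needed for such guarantees.

Both theories assume more than a bound on the size of the gradient at each point. Inequality~\eqref{eq:rel}, like Riemannian strong convexity, relates the geometry at $x$ to points $y$ that are far away. For logarithmic losses this can be very costly (see the example in Section~\ref{sec:def}). One might hope that the global requirement is an artifact of the analysis, or at least of the particular algorithms. We show that FTRL does not need it, and that without it no gradient method has a dimension-free guarantee.

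\paragraph{Our results.}
We consider two weakenings of~\eqref{eq:rel}. \emph{Short-range} Lipschitz continuity requires~\eqref{eq:rel} only when the reflection $2x-y$ is also feasible. \emph{Riemann-Lipschitz} continuity for the Hessian $\nabla^2R$ requires it only in the limit $y\to x$. For entropies and logarithmic barriers the two differ by at most a factor of $2$.
\begin{enumerate}
\item Riemann-Lipschitz continuity for $\nabla^2R$ is equivalent, with the same constant, to $f(x)-f(y)\le L\sqrt{2D_R(y,x)}$ for all $x,y$ (Theorem~\ref{thm:equiv}). Thus FTRL keeps its $O(\sqrt T)$ and $O(\log T)$ regret bounds.
\item There are short-range Lipschitz functions with $L^2K=O(\log n)$ on which every algorithm needs $\Omega(\sqrt{n/\log n})$ queries to reach constant accuracy (Theorem~\ref{thm:hard}). The algorithm may be randomized, may know $R$, and may see derivatives of all orders.
\item Mirror descent with a small self-concordant term added to $R$ matches the lower bound up to logarithmic factors, for all dimensions, horizons and query budgets (Theorem~\ref{thm:minimax}).
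\end{enumerate}
Table~\ref{tab} summarizes the rates. In Appendix~\ref{app:rlc} we also answer the equivalence question as Zhou et al.\ posed it. The answer is yes for a single loss, and no when one metric must serve a whole class.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Assumption on the losses & Whole loss revealed & One gradient per round\\
\midrule
Relative Lipschitz \citep{ZPSH} & $\Theta(\sqrt T)$ & $\Theta(\sqrt T)$\\
Short-range Lipschitz & $\Theta(\sqrt T)$ & $\tilde\Theta(\sqrt T+\min\{T,\sqrt n\})$\\
Riemann-Lipschitz for $\nabla^2R$ & $\Theta(\sqrt T)$ & $\tilde\Omega(\sqrt T+\min\{T,\sqrt n\})$\\
\bottomrule
\end{tabular}
\caption{Minimax regret in units of $L\sqrt K$, in the worst case over $\X$ and $R$. A tilde hides factors of $\log n$.}
\label{tab}
\end{table}

\subsection{Related Work}

Relative smoothness and relative strong convexity were developed by \citet{BBT} and \citet{LFN}, and relative Lipschitz continuity by \citet{Lu}. The works closest to ours are \citet{ZPSH} and \citet{ABM}, and an adaptive method for the relative setting was given by \citet{AM}. All of them assume a global inequality. Zhou et al.\ already noticed that linearization does not preserve relative Lipschitz continuity, and their $O(\sqrt T)$ analysis of FTRL uses only the inequality between values. Section~\ref{sec:ftrl} reuses that analysis.

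For losses that are Lipschitz in a fixed norm on a symmetric domain, some regularizer always makes linearized methods nearly optimal \citep{SST,GSJ}. Our lower bound shows that this fails when the norm varies with the point. In the relative setting, \citet{DTAB} proved that Bregman gradient methods cannot be accelerated under relative smoothness, where the optimal rate is still dimension-free. \citet{CB} prove lower bounds for geodesically convex functions on curved spaces. Our functions are convex in the ordinary sense, and the metric only measures their gradients.

Our hard instance borrows several devices. Maxima of affine functions that are revealed one piece at a time go back to \citet{NY}. Random offsets that handle every local oracle appear in \citet{BGP}. Functions assembled from exponentially many nearly disjoint bumps indexed by a code were used by \citet{Feldman}, and the property we need from the code is list recovery \citep{GI}. What is new is a reference function of logarithmic range that is curved enough for all of these functions at once.

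Self-concordant barriers were brought to online learning by \citet{AHR}, and were applied to losses with unbounded gradients by \citet{RS} and \citet{GM}. Adding a small barrier to stabilize another regularizer is an idea from the bandit literature \citep{BCL}, and our upper bound follows it.

\section{Formal Definitions}\label{sec:def}

Let $\X\subseteq\Reals^n$ be compact and convex with nonempty interior $\Xo$. A \textbf{loss} is a continuous convex function $f\colon\X\to\Reals$. A \textbf{reference function} $R$ is convex on $\X$ and twice continuously differentiable on a neighborhood of $\X$. We write
\[
D_R(y,x):=R(y)-R(x)-\ip{\nabla R(x)}{y-x},\qquad \osc R:=\max_\X R-\min_\X R .
\]
A \textbf{metric} is a continuous map $G$ from $\X$ to positive semidefinite matrices, and $\|v\|_{G(x)}:=\sqrt{\ip{v}{G(x)v}}$. For $x\in\Xo$ let
\[
\X(x):=\{y\in\X: 2x-y\in\X\}
\]
be the largest subset of $\X$ that is symmetric about $x$. It is a convex neighborhood of $x$.

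\begin{definition}\label{def:lip}
Let $f$ be a loss and $L>0$. Each inequality below is required for all $x\in\Xo$ and $g\in\partial f(x)$.
\begin{itemize}
\item $f$ is \textbf{$L$-Lipschitz relative to $R$} if~\eqref{eq:rel} holds for all $y\in\X$.
\item $f$ is \textbf{short-range $L$-Lipschitz relative to $R$} if the inequality in~\eqref{eq:rel} holds for all $y\in\X(x)$.
\item $f$ is \textbf{$L$-Riemann-Lipschitz for $G$} if $\ip gv\le L\|v\|_{G(x)}$ for all $v\in\Reals^n$.
\end{itemize}
We also say that $f$ is \textbf{$M$-strongly convex relative to $R$} if $f-MR$ is convex on $\X$.
\end{definition}

The first condition implies the second. The second implies the third for $G=\nabla^2R$, as one sees by taking $y=x-tv$ with $t\downarrow0$. Conversely, suppose that
\begin{equation}\label{eq:doubling}
\nabla^2R(y)\succeq\kappa^{-1}\nabla^2R(x),\qquad\forall x\in\Xo,\ \forall y\in\X(x).
\end{equation}
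Then $2\kappa D_R(y,x)\ge\|y-x\|^2_{\nabla^2R(x)}$ on $\X(x)$, so the third condition implies the second with constant $L\sqrt\kappa$. If $\X$ lies in the open positive orthant, then $y\in\X(x)$ implies $y\le2x$. Hence~\eqref{eq:doubling} holds with $\kappa=2$ for $\sum_ix_i\log x_i$, and with $\kappa=4$ for $-\sum_i\log x_i$.

\paragraph{Example {\rm(Logarithmic losses).}}
Let $\X$ lie in the open positive orthant, let $R(x):=-\sum_i\log x_i$, and let $f(x):=-\log\ip ax$ for a nonzero $a\ge0$. Such terms arise in Poisson inverse problems and in portfolio selection. Since $|\ip{\nabla f(x)}{v}|\le\max_i|v_i|/x_i$, the loss is $1$-Riemann-Lipschitz for $\nabla^2R$ and short-range $2$-Lipschitz relative to $R$, whatever $\X$ is. In contrast, on $\X=[1,r]$ inequality~\eqref{eq:rel} forces $L^2\ge(r-1)/2$, which is exponential in $\osc R=\log r$.

\subsection{Conventions and the Feedback Model}

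A \textbf{local query} to $f$ at $x\in\X$ returns the germ of $f$ at $x$. That is, two losses give the same answer exactly when they agree on a neighborhood of $x$ in $\X$. The answer determines the value, all subgradients, and all higher derivatives that exist.

A \textbf{$q$-query algorithm} commits to $x_t$ and then makes $q$ adaptive local queries to $f_t$, the first of them at $x_t$. It knows $\X$, $R$, $L$, $T$ and a bound $K\ge\osc R$. It may be randomized, and it is restricted only by measurability. Our lower bounds use losses fixed before the game. Our algorithms are deterministic, so their guarantees hold against adaptive adversaries. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Follow the Regularized Leader}\label{sec:ftrl}

Riemann-Lipschitz continuity is an infinitesimal condition, and integrating it along a segment only controls the symmetrized divergence. The analysis of FTRL needs the one-sided divergence, which can be far smaller. Convexity of the loss closes this gap at no cost.

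\begin{theorem}\label{thm:equiv}
For a loss $f$ and a reference function $R$, the following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is $L$-Riemann-Lipschitz for $\nabla^2R$.
\item[(ii)] $f(x)-f(y)\le L\sqrt{2D_R(y,x)}$ for all $x,y\in\X$.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{app:ftrl}, integrates along the path of proximal points of $f$ instead of along a segment. Together with the argument of \citet{ZPSH}, it gives the following bounds. Write $F_t:=f_1+\dots+f_t$ and $F_0:=0$.

\begin{corollary}\label{cor:ftrl}
Let $\osc R\le K$, and let every $f_t$ be $L$-Riemann-Lipschitz for $\nabla^2R$.
\begin{enumerate}
\item[(a)] If $x_t\in\argmin_\X(F_{t-1}+R/\eta)$ with $\eta:=\sqrt{2K/T}/L$, then $\Regret_T(z)\le L\sqrt{2KT}$ for all $z\in\X$.
\item[(b)] Suppose every $f_t$ is also $M$-strongly convex relative to $R$. If $x_1\in\argmin_\X R$ and $x_{t}\in\argmin_\X F_{t-1}$ for $t\ge2$, then
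\[
\Regret_T(z)\le L\sqrt{2K}+\frac{L^2}{2M}(1+\log T),\qquad\forall z\in\X.
\]
\end{enumerate}
\end{corollary}

\section{Lower Bounds for Local Feedback}\label{sec:lower}

\subsection{Linear Regret with Short-Range Lipschitz Functions}

The next theorem is the core of the paper.

\begin{theorem}\label{thm:hard}
There is an absolute constant $C_0\ge1$ with the following property. Let $k\ge2^{20}$ be a power of two, let $m\ge k$, and let $n\ge mk$. Then there are a set $\X\subseteq\Reals^n$, a reference function $R$, and a random loss $f$ such that:
\begin{enumerate}
\item[(a)] $\osc R\le K_0:=C_0(\log k+m/k)$;
\item[(b)] $f$ is always short-range $48$-Lipschitz relative to $R$;
\item[(c)] for every algorithm that makes $N\le m/\log_2(mk+1)$ local queries to $f$, with probability at least $1/2$ every query point $x$ satisfies $f(x)\ge\min_\X f+1/4$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and we outline it here. The set $\X$ is a product of $m$ simplices with $k$ coordinates each. A hidden word $z\in[k]^m$ selects one coordinate in each simplex, and $f(x)$ behaves like $-\min_jx_{j,z_j}$. An algorithm that does not know $z$ cannot make all the selected coordinates much larger than $1/k$. Until it does, each query reveals only one letter of $z$.

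The difficulty is to find one $R$ of small range that is curved along the gradients of all these functions. Where the smallest selected coordinate is $O(1/k)$, a weak logarithmic barrier suffices. Elsewhere, we give each word a private bump at each scale $\lambda$. We draw the words from a list-recoverable code, so that only $O(1/\lambda)$ of the $2^m$ bumps of scale $\lambda$ are nonzero at any point. The bumps are not convex, but a small multiple of the entropy absorbs their total negative curvature.

Taking $k\approx\sqrt{n/\log n}$ and repeating the same loss in every round gives a regret bound.

\begin{corollary}\label{cor:lower}
For all $n\ge2$, $T,q\ge1$ and $L,K>0$, there are $\X\subseteq\Reals^n$ and $R$ with $\osc R\le K$ such that the following holds. For every $q$-query algorithm, there are losses that are short-range $L$-Lipschitz relative to $R$ and a point $z\in\X$ with
\[
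\mathbb E\Regret_T(z)\ge cL\sqrt K\Big(\sqrt T+\frac{\min\{T,\sqrt n/q\}}{\log n}\Big).
\]
\end{corollary}

\subsection{Linear Regret with Relative Strongly Convex Functions}

Under~\eqref{eq:rel}, relative strong convexity gives logarithmic regret to both follow the leader and mirror descent \citep{ZPSH}. Under the short-range condition, the gap between the two kinds of feedback is exponential.

\begin{corollary}\label{cor:strong}
For all large $n$ there are $\X\subseteq\Reals^n$, a reference function $\hat R$, and $M>0$ with the following property. On the class of losses that are short-range $49$-Lipschitz and $M$-strongly convex relative to $\hat R$, follow the leader has regret $O(\log n\cdot\log(2T))$. On the same class, every $q$-query algorithm has worst-case expected regret $\Omega(\min\{T,q^{-1}\sqrt{n/\log n}\})$.
\end{corollary}

\section{Barrier-Stabilized Online Mirror Descent}\label{sec:upper}

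To use the short-range condition, an algorithm must keep each step from $x$ inside $\X(x)$. We enforce this by adding to $R$ a small multiple of an $n$-self-concordant barrier $B$ for $\X$. Such a barrier always exists \citep{NN,LY}. We use three of its properties \citep[Sections~4.1 and~4.2]{Nesterov}. For $x,y\in\Xo$ and $z\in\X$, with $r:=\|y-x\|_{\nabla^2B(x)}$,
\begin{equation}\label{eq:barrier}
r\le1\ \Rightarrow\ y\in\X(x),\qquad D_B(y,x)\ge r-\log(1+r),\qquad\ip{\nabla B(x)}{z-x}\le n .
\end{equation}

\begin{algorithm}
\caption{Barrier-Stabilized Online Mirror Descent}\label{alg}
\begin{algorithmic}
\State Set $\beta:=\dfrac{K}{n(1+\log T)}$, \ $\Phi:=R+\beta B$, \ $\eta:=\dfrac1L\min\Big\{\sqrt{\dfrac\beta2},\ \dfrac1q\sqrt{\dfrac{2K}{T}}\Big\}$
\State Compute $x_1:=\argmin_{\Xo}\Phi$
\For{$t=1,\dots,T$}
\State Play $x_t$ and set $y_{t,1}:=x_t$
\For{$i=1,\dots,q$}
\State Query $g_{t,i}\in\partial f_t(y_{t,i})$
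\State Compute $y_{t,i+1}:=\argmin_{y\in\Xo}\big(\eta\ip{g_{t,i}}{y}+D_\Phi(y,y_{t,i})\big)$
\EndFor
\State Set $x_{t+1}:=y_{t,q+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Sublinear Regret with Short-Range Lipschitz Functions}

\begin{theorem}\label{thm:upper}
Let $\osc R\le K$, and let every $f_t$ be short-range $L$-Lipschitz relative to $R$. Then Algorithm~\ref{alg} satisfies
\[
\Regret_T(z)\le L\sqrt K\Big(5\sqrt T+\frac{3\sqrt{n(1+\log T)}}{q}\Big),\qquad\forall z\in\X.
\]
\end{theorem}

The barrier can have weight only about $K/n$ without dominating $R$. This caps the step size at about $\sqrt{K/n}/L$, which produces the second term. The proofs for this section are in Appendix~\ref{app:upper}.

\subsection{Minimax Regret and Oracle Complexity}

Let $V_q(n,T)$ be the smallest worst-case expected regret of a $q$-query algorithm against losses that are short-range $L$-Lipschitz relative to $R$, maximized over $\X\subseteq\Reals^n$ and $R$ with $\osc R\le K$.

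\begin{theorem}\label{thm:minimax}
Let $n\ge2$ and $T,q\ge1$, and set $W:=\min\{T,\sqrt n/q\}$. Then
\[
c\Big(\sqrt T+\frac{W}{\log n}\Big)\le\frac{V_q(n,T)}{L\sqrt K}\le C\Big(\sqrt T+W\sqrt{\log n}\Big).
\]
\end{theorem}

Thus, up to logarithmic factors, $\sqrt{n/T}$ gradients per round are necessary and sufficient to match FTRL when $T\le n$. We also obtain the complexity of minimizing a single function.

\begin{corollary}\label{cor:offline}
Let $a:=L^2K/\varepsilon^2$, and suppose that $C\log n\le a\le cn$. Consider the number of local queries needed to find, with probability $2/3$, an $\varepsilon$-minimizer of a function that is short-range $L$-Lipschitz relative to $R$. In the worst case over $\X\subseteq\Reals^n$ and $R$ with $\osc R\le K$, this number is $\Omega(\sqrt{an}/\log n)$ and $O(\sqrt{an\log n})$.
\end{corollary}

Under~\eqref{eq:rel}, $O(a)$ queries suffice in every dimension \citep{Lu,ZPSH}.

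\section{Conclusions and Discussion}

Relative Lipschitz continuity plays two roles. Its infinitesimal part is Riemann-Lipschitz continuity, and this part alone gives dimension-free regret when whole losses are observed. Its long-range part is what makes gradients sufficient. Dropping the long-range part costs gradient methods an additive $\tilde\Theta(L\sqrt{Kn})$ in regret once $T\ge\sqrt n$, and no choice of mirror map avoids this.

We leave two questions open. First, the dimension-dependent terms in Theorem~\ref{thm:minimax} differ by a factor of $\log^{3/2}n$. Second, our lower bounds apply to all Riemann-Lipschitz losses, but our upper bound covers them only under~\eqref{eq:doubling}. We do not know whether a rapidly varying Hessian can raise the query complexity at constant accuracy from $\sqrt n$ towards $n$.

\appendix

\section{Relationship between the Two Global Conditions}\label{app:rlc}

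Say that $R$ is \textbf{strongly convex for $G$} if $D_R(y,x)\ge\frac12\|y-x\|_{G(x)}^2$ for all $x,y\in\X$. In that case every Riemann-Lipschitz loss for $G$ is Lipschitz relative to $R$. \citet[Appendix~A]{ZPSH} ask whether, conversely, such a metric can always be found.

\begin{proposition}
\begin{enumerate}
\item[(a)] Let $f$ be continuously differentiable on $\X$ and $L$-Lipschitz relative to $R$, and let $\nabla^2R\succ0$ on $\X$. For every $L'>L$ there is a positive definite metric $G$ for which $f$ is $L'$-Riemann-Lipschitz and $R$ is strongly convex.
\item[(b)] On $\X:=\{x\in\Reals^n:x\ge0,\ \sum_ix_i\le1\}$, the losses $\ip\sigma\cdot$ with $\sigma\in\{\pm1\}^n$ are $\sqrt2$-Lipschitz relative to some $R$ with $\osc R\le2\log(2n)$. If they are all $L'$-Riemann-Lipschitz for one metric $G$, and $R'$ is strongly convex for $G$, then $L'^2\osc R'\ge n/8$.
\end{enumerate}
\end{proposition}

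\begin{proof}
(a) Let $x\in\Xo$, $y\in\X$ and $v:=\ip{\nabla f(x)}{y-x}$. We claim that $v^2\le2L^2D_R(y,x)$. For $v\le0$ this is~\eqref{eq:rel}. For $v>0$, convexity makes the slope of $t\mapsto f(x+t(y-x))$ at least $v$ on $[0,1)$. Since $f$ is $L$-Riemann-Lipschitz for $\nabla^2R$, the second derivative of $R$ along this segment is at least $v^2/L^2$, which gives the claim. The claim extends to $x\in\X$ by continuity. Now choose $\alpha>0$ with $\nabla^2R\succeq\alpha I$ on $\X$, and set
\[
G:=\nabla f\nabla f^\top/L'^2+(1-L^2/L'^2)\alpha I .
\]
Then $\ip{\nabla f(x)}{w}\le L'\|w\|_{G(x)}$ for all $w$, and $\|y-x\|^2_{G(x)}\le2D_R(y,x)$.

(b) Take $R(x):=\sum_i(x_i+\frac1n)\log(x_i+\frac1n)$. Its values lie in $[-2\log n,2\log2]$, and Cauchy--Schwarz gives $\|v\|^2_{\nabla^2R(x)}\ge\|v\|_1^2/2$. This proves the first claim.

For the second, let $x$ minimize $R'$ and put $A:=G(x)$. Then $\|y-x\|_A^2\le2D_{R'}(y,x)\le2\osc R'$ for all $y\in\X$. Using $y=0$ and $y=e_i$ gives $A_{ii}\le8\osc R'$. The Riemann-Lipschitz condition extends to $x$ by continuity. It shows that $A$ is invertible and that $\ip{\sigma}{A^{-1}\sigma}\le L'^2$ for every $\sigma$. Averaging over $\sigma$ gives $\tr A^{-1}\le L'^2$. Hence $n^2\le\tr A\cdot\tr A^{-1}\le8nL'^2\osc R'$.
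\end{proof}

\section{Proofs for Section~\ref{sec:ftrl}}\label{app:ftrl}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Assume (i). For $x,y\in\Xo$, the function $\phi(t):=f(x+t(y-x))$ is Lipschitz on $[0,1]$. For almost every $t$ it satisfies $\phi'(t)^2\le L^2\frac{d^2}{dt^2}R(x+t(y-x))$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sym}
(f(x)-f(y))^2\le L^2\ip{\nabla R(y)-\nabla R(x)}{y-x}.
\end{equation}
By continuity this holds for all $x,y\in\X$.

The next step is analogous to Herbst's argument in concentration of measure. Fix $x\in\X$, and for $s\ge0$ define
\[
v(s):=\min_{y\in\X}\big(D_R(y,x)+s(f(y)-f(x))\big).
\]
Let $y_s$ be a minimizer and put $\Delta_s:=f(x)-f(y_s)$. The function $v$ is concave and Lipschitz, with $v(0)=0$ and $v'(s)=-\Delta_s$ for almost every $s$. The optimality condition at $y_s$, tested against $x$, together with~\eqref{eq:sym} gives
\[
s\Delta_s\ge\ip{\nabla R(y_s)-\nabla R(x)}{y_s-x}\ge\Delta_s^2/L^2 .
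\]
Thus $\Delta_s\le L^2s$, and integrating gives $v(s)\ge-L^2s^2/2$. In other words,
\[
f(x)-f(y)\le\frac{D_R(y,x)}{s}+\frac{L^2s}{2},\qquad\forall y\in\X,\ \forall s>0 .
\]
Taking the infimum over $s$ proves (ii).

Now assume (ii). If $f$ is differentiable at $x\in\Xo$, then taking $y=x-tw$ with $t\downarrow0$ gives $\ip{\nabla f(x)}{w}\le L\|w\|_{\nabla^2R(x)}$. At any interior point, the subdifferential is the closed convex hull of limits of gradients at nearby points \citep[Theorem~25.6]{Rock}. Since $\nabla^2R$ is continuous, (i) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ftrl}]
Suppose that $H-\alpha R$ is convex for some $\alpha>0$, and that $x_t$ minimizes $H$ over $\X$. Then $H(y)\ge H(x_t)+\alpha D_R(y,x_t)$ for all $y\in\X$. By Theorem~\ref{thm:equiv},
\begin{equation}\label{eq:step}
\min_\X(H+f_t)\ge\min_\X H+f_t(x_t)+\min_{D\ge0}\big(\alpha D-L\sqrt{2D}\big)=\min_\X H+f_t(x_t)-\frac{L^2}{2\alpha}.
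\end{equation}
For (a), sum~\eqref{eq:step} over $t$ with $H=F_{t-1}+R/\eta$ and $\alpha=1/\eta$. This gives $\Regret_T(z)\le K/\eta+\eta L^2T/2$.

For (b), optimality of $x_1$ gives $D_R(\cdot,x_1)\le K$, so $\min_\X F_1\ge f_1(x_1)-L\sqrt{2K}$. Add to this~\eqref{eq:step} for $t=2,\dots,T$, with $H=F_{t-1}$ and $\alpha=(t-1)M$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We prove Theorem~\ref{thm:hard} for $n=mk$. For larger $n$, multiply $\X$ by a cube on which $R$ and $f$ do not depend. Index the coordinates by $(j,i)\in[m]\times[k]$ and set
\[
\X:=\Big\{x: x_{j,i}\ge\tfrac1k\ \ \forall j,i,\quad\textstyle\sum_ix_{j,i}\le2\ \ \forall j\Big\},\qquad
\lambda_0:=\frac{2^{10}}k,\qquad\Lambda:=\{1,\tfrac12,\tfrac14,\dots,\lambda_0\}.
\]
Note that $\lambda_0\le2^{-10}$, and that every coordinate is less than $2$ on $\X$.

\subsection{The Code and the Losses}

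\begin{lemma}\label{lem:code}
There is a family $\Z$ of $2^m$ words in $[k]^m$, counted with multiplicity, with the following property. For every $x\in\X$ and $\lambda\in\Lambda$, at most $48/\lambda$ words $z\in\Z$ satisfy $x_{j,z_j}>\lambda/2$ for at least $m/2$ indices $j$.
\end{lemma}

\begin{proof}
Draw the words independently and uniformly. Fix an integer $1\le\ell\le k/256$ and put $\rho:=k/\ell\ge256$. Given lists $A_1,\dots,A_m\subseteq[k]$ of size $\ell$, say that $z$ \emph{fits} if $z_j\in A_j$ for at least $m/2$ indices $j$. A random word fits with probability at most $2^m\rho^{-m/2}$. So at least $12\ell$ words fit with probability at most
\[
\big(4^m\rho^{-m/2}\big)^{12\ell}\le\big(\rho^{-m/4}\big)^{12\ell}=\rho^{-3\ell m}.
\]
There are at most $(e\rho)^{\ell m}\le\rho^{2\ell m}$ choices of lists, and $\sum_{\ell\ge1}256^{-\ell m}<1$. Hence for some family, fewer than $12\ell$ words fit, for every such $\ell$ and all lists of size at most $\ell$. Apply this to $A_j:=\{i:x_{j,i}>\lambda/2\}$ with $\ell:=4/\lambda\le k/256$.
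\end{proof}

For $z\in\Z$, with $p:=\log_2m$, define
\[
\mu_z(x):=\min_jx_{j,z_j},\qquad s_z(x):=\Big(\sum_{j=1}^mx_{j,z_j}^{-p}\Big)^{-1/p}.
\]
On the open positive orthant, $s_z$ is smooth, concave, nondecreasing in each coordinate, and homogeneous of degree one. Since $m^{1/p}=2$, it satisfies $\mu_z/2\le s_z\le\mu_z$.

Draw $z$ uniformly from $\Z$, and independently draw $\theta_1,\dots,\theta_m$ uniformly from $[4\lambda_0,8\lambda_0]$. The random loss is the convex function
\begin{equation}\label{eq:f}
f(x):=\max\Big\{-\tfrac12s_z(x),\ \max_j\,(\theta_j-x_{j,z_j})\Big\}.
\end{equation}
We call $-s_z/2$ its \emph{smooth piece}, and the other $m$ functions its \emph{affine pieces}.

\subsection{The Reference Function}

\begin{lemma}\label{lem:Q}
There is a reference function $Q$ with $\osc Q\le C\log k$ such that, for all $z\in\Z$ and $x\in\X$ with $s_z(x)\ge\lambda_0$,
\[
\nabla^2Q(x)\succeq\tfrac15\big(\nabla s_z(x)\nabla s_z(x)^\top-s_z(x)\nabla^2s_z(x)\big).
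\]
\end{lemma}

\begin{proof}
Fix a smooth $\psi\colon\Reals\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and let $b:=\max|\psi''|$. Define
\begin{align*}
u_{z,\lambda}(x)&:=\frac4m\sum_{j=1}^m\psi\Big(\frac{x_{j,z_j}}\lambda\Big)-3+e^{-s_z(x)/\lambda},\\
P(x)&:=\sum_{\lambda\in\Lambda}\sum_{z\in\Z}\lambda^2\,[u_{z,\lambda}(x)]_+^3,\\
Q(x)&:=P(x)+\frac{2304\,b}{m}\sum_{j,i}x_{j,i}\log x_{j,i}.
\end{align*}
These functions are twice continuously differentiable on the open positive orthant. We use three facts about $x\in\X$.
\begin{enumerate}
\item[(F1)] $u_{z,\lambda}(x)\le2$.
\item[(F2)] For each $\lambda$, at most $48/\lambda$ words have $u_{z,\lambda}(x)>0$. Indeed, positivity forces $\sum_j\psi(x_{j,z_j}/\lambda)>m/2$, so Lemma~\ref{lem:code} applies.
\item[(F3)] If $s_z(x)\ge\lambda$, then $u_{z,\lambda}(x)\ge1$. Indeed, in this case $x_{j,z_j}\ge\lambda$ for all $j$.
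\end{enumerate}

\emph{Range.} By (F1) and (F2), $0\le P\le\sum_{\lambda\in\Lambda}384\lambda\le768$ on $\X$. For each $j$, the sum $\sum_ix_{j,i}\log x_{j,i}$ lies in $[-2\log k,2\log2]$. Hence $\osc Q\le C\log k$.

\emph{Curvature.} For any smooth $u$,
\[
\nabla^2[u]_+^3=6[u]_+\nabla u\nabla u^\top+3[u]_+^2\nabla^2u\succeq3[u]_+^2\nabla^2u .
\]
Moreover, $\lambda^2\nabla^2u_{z,\lambda}=E_{z,\lambda}+S_{z,\lambda}$, where
\[
E_{z,\lambda}:=\frac4m\sum_j\psi''\Big(\frac{x_{j,z_j}}\lambda\Big)e_{j,z_j}e_{j,z_j}^\top,\qquad
S_{z,\lambda}:=e^{-s_z/\lambda}\big(\nabla s_z\nabla s_z^\top-\lambda\nabla^2s_z\big)\succeq0 .
\]
The matrix $\sum_{\lambda,z}3[u_{z,\lambda}]_+^2E_{z,\lambda}$ is diagonal. A scale $\lambda$ contributes to its entry $(j,i)$ only if $\lambda/2<x_{j,i}<\lambda$, and there is at most one such scale. By (F1) and (F2), that entry has absolute value at most
\[
\frac{48}{\lambda}\cdot12\cdot\frac{4b}{m}\le\frac{2304\,b}{m\,x_{j,i}} .
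\]
The right side is the corresponding entry of the Hessian of the entropy term in $Q$. Therefore
\[
\nabla^2Q\succeq\sum_{\lambda,z}3[u_{z,\lambda}]_+^2S_{z,\lambda}\succeq0\qquad\text{on }\X,
\]
and in particular $Q$ is convex on $\X$.

Finally, suppose that $s_z(x)\ge\lambda_0$. Since $s_z(x)<2$, some $\lambda\in\Lambda$ satisfies $\lambda\le s_z(x)<2\lambda$. Keeping only that term of the sum and using (F3), we get
\[
\nabla^2Q\succeq3e^{-2}\big(\nabla s_z\nabla s_z^\top-\tfrac12s_z\nabla^2s_z\big)\qquad\text{at }x.
\]
The lemma follows because $\frac32e^{-2}>\frac15$.
\end{proof}

We now define
\[
R(x):=Q(x)-\lambda_0^2\sum_{j,i}\log(kx_{j,i}).
\]

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
For each $j$, Jensen's inequality gives $0\le\sum_i\log(kx_{j,i})\le k\log2$ on $\X$. Hence $\osc R\le\osc Q+\lambda_0^2mk\le C\log k+2^{20}m/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
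Let $x\in\Xo$ and $y\in\X(x)$, and put $h:=(y-x)/2$. Since $0\le y\le2x$, coordinatewise we have
\begin{equation}\label{eq:sandwich}
x/2\le x+th\le3x/2,\qquad\forall t\in[0,1].
\end{equation}
The divergence from $x$ is nondecreasing along rays, so
\begin{equation}\label{eq:taylor}
D_R(y,x)\ge D_R(x+h,x)=\int_0^1(1-t)\,\|h\|^2_{\nabla^2R(x+th)}\,dt .
\end{equation}
Each subgradient of $f$ at $x$ is a convex combination of gradients of pieces that are active in~\eqref{eq:f}. The desired inequality is linear in $g$, so it suffices to consider these gradients.

\emph{The affine piece $j$ is active.} Then $\theta_j-x_{j,z_j}\ge-s_z(x)/2\ge-x_{j,z_j}/2$, so $x_{j,z_j}\le16\lambda_0$. By~\eqref{eq:sandwich}, this coordinate stays at most $24\lambda_0$ on the segment from $x$ to $x+h$. Since $Q$ is convex, the logarithmic term of $R$ and~\eqref{eq:taylor} give $2D_R(y,x)\ge h_{j,z_j}^2/24^2$. For $g=-e_{j,z_j}$ we get
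\[
\ip g{x-y}=2h_{j,z_j}\le48\sqrt{2D_R(y,x)} .
\]

\emph{The smooth piece is active.} Then $x_{j,z_j}\ge\theta_j$ for all $j$, so $s_z(x)\ge\mu_z(x)/2\ge2\lambda_0$. Put $\sigma(t):=s_z(x+th)$ and $v:=\sigma'(0)$. For $g=-\nabla s_z(x)/2$ we have $\ip g{x-y}=v$, and we may assume that $v>0$. By~\eqref{eq:sandwich}, monotonicity and homogeneity,
\[
\sigma(t)\ge\sigma(0)/2\ge\lambda_0\quad\text{and}\quad v\le\ip{\nabla s_z(x)}{x/2}=\sigma(0)/2\le\sigma(t),\qquad\forall t\in[0,1].
\]
Since $\sigma''\le0$, Lemma~\ref{lem:Q} and~\eqref{eq:taylor} give
\[
D_R(y,x)\ge\frac15\int_0^1(1-t)\big(\sigma'^2-\sigma\sigma''\big)\,dt\ge\frac1{10}\Big(\int_0^{1/2}\sigma'^2\,dt+v\big(v-\sigma'(\tfrac12)\big)\Big).
\]
Both terms in the last bracket are nonnegative. If $\sigma'(\frac12)\ge v/2$, the first is at least $v^2/8$. Otherwise the second is at least $v^2/2$. Hence $D_R(y,x)\ge v^2/80$, and so $v\le48\sqrt{2D_R(y,x)}$.
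\end{proof}

\subsection{Each Query Reveals One Letter}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(c)]
The point with coordinate $1$ at each $(j,z_j)$ and $1/k$ elsewhere lies in $\X$, and $f=-1/4$ there.

Say that $x$ \emph{exposes} $z$ if $\mu_z(x)>4\lambda_0$. If $x$ does not expose $z$, then some affine piece is nonnegative at $x$. In that case $f(x)\ge\min_\X f+1/4$, and the smooth piece, being negative, is inactive near $x$. By Lemma~\ref{lem:code}, a given point exposes at most $48/\lambda_0\le k$ words. It remains to show that, with probability at least $1/2$, no query exposes $z$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

A \emph{transcript} is a sequence $\tau=(\tau_1,\dots,\tau_t)$ with $0\le t<N$, in which each entry is either a pair $(j,i)$ or a blank. Given $\theta$, we define a point $x(\tau,\theta)$ by simulation. Run the algorithm, and for $r\le t$ answer its $r$-th query with the germ of
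\[
x\mapsto\max\{\theta_j-x_{j,i}:(j,i)\in\{\tau_1,\dots,\tau_r\}\}.
\]
Let $x(\tau,\theta)$ be its next query. If the simulation is undefined at some step, use a fixed point of $\X$ instead. The point $x(\tau,\theta)$ does not depend on $z$, and it depends on $\theta_j$ only if the index $j$ appears in $\tau$.

Let $j\ne j'$ be indices that do not appear in $\tau$, and let $i,i'\in[k]$. The variable $\theta_j-\theta_{j'}$ has a density and is independent of $x(\tau,\theta)$. So almost surely
\begin{equation}\label{eq:noties}
\theta_j-x(\tau,\theta)_{j,i}\ne\theta_{j'}-x(\tau,\theta)_{j',i'} .
\end{equation}
There are finitely many choices of $\tau,j,j',i,i'$. We may therefore condition on a value of $\theta$ for which~\eqref{eq:noties} holds for all of them.

We claim the following for $0\le t<N$. If the first $t$ real queries do not expose $z$, then the real answers agree with the simulated answers for some transcript $\tau$ of length $t$ whose pairs all have the form $(j,z_j)$.

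This is trivial for $t=0$. Assume it for $t$, so that the next real query is $x:=x(\tau,\theta)$, and suppose that $x$ does not expose $z$. Near $x$, the loss is then the maximum of its active affine pieces. By~\eqref{eq:noties}, at most one active piece has an index $j$ that does not appear in $\tau$. Append $(j,z_j)$ to $\tau$ if there is such a piece, and a blank otherwise. The new transcript lists only pieces of $f$, and it lists all those that are active at $x$. So the simulated germ at $x$ equals the real one, which proves the claim.

By the claim, the first exposing query, if there is one, equals $x(\tau,\theta)$ for some transcript $\tau$. The number of transcripts is
\[
\sum_{t<N}(mk+1)^t\le\frac{(mk+1)^N}{mk}\le\frac{2^m}{mk}.
\]
The corresponding points expose at most $2^m/m$ words in total. Since $z$ is uniform on $\Z$ and independent of $\theta$, it is exposed with probability at most $1/m\le1/2$.
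\end{proof}

\subsection{Regret Lower Bounds}

Given $L,K>0$, replace $R$ by $(K/K_0)R$ and $f$ by $\frac L{48}\sqrt{K/K_0}\,f$. The new reference function has oscillation at most $K$, and the new loss is short-range $L$-Lipschitz relative to it. The gap $1/4$ in Theorem~\ref{thm:hard}(c) becomes
\begin{equation}\label{eq:gap}
\frac{L}{192}\sqrt{\frac K{K_0}} .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
It suffices to prove each of the two terms on its own instance.

For the first term we use the standard example. Take $\X:=[-1,1]^n$, $R(x):=Kx_1^2$, and $f_t(x):=\epsilon_tL\sqrt{2K}\,x_1$ with independent uniform signs $\epsilon_t$. These losses satisfy~\eqref{eq:rel}. Even with full feedback, the expected regret against the best point is $L\sqrt{2K}\,\mathbb E|\sum_t\epsilon_t|\ge L\sqrt{KT}$, by Khintchine's inequality. This also covers the second term when $n$ is bounded.

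For large $n$, let $k$ be the largest power of two not exceeding $\sqrt{n/\log n}$, and let $m:=\lfloor n/k\rfloor$. Then $k\le m\le4k\log n$, so
\begin{equation}\label{eq:params}
K_0\le C\log n\qquad\text{and}\qquad N:=\Big\lfloor\frac m{\log_2(mk+1)}\Big\rfloor\ge c\sqrt{\frac n{\log n}} .
\end{equation}
Use the rescaled $f$ in every round, and compare with its minimizer. Every round contributes nonnegative regret. The points played in the first $\min\{T,\lceil N/q\rceil\}$ rounds are among the first $N$ queries. By Theorem~\ref{thm:hard}(c) and~\eqref{eq:gap}, the expected regret is at least
\[
\frac{L}{384}\sqrt{\frac K{K_0}}\,\min\Big\{T,\frac Nq\Big\}\ge\frac{cL\sqrt K}{\log n}\min\Big\{T,\frac{\sqrt n}q\Big\}.
\]
The same bound then holds for some fixed realization of $f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Take the unscaled instance with the parameters of~\eqref{eq:params}. Put
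\[
w(x):=\exp\big((R(x)-\min\nolimits_\X R)/K_0\big)\in[1,e],\qquad\hat R:=K_0w,\qquad M:=\frac1{16K_0}.
\]
With $\Delta:=(R(y)-R(x))/K_0\in[-1,1]$, a direct computation gives
\[
D_{\hat R}(y,x)=w(x)\big(K_0(e^\Delta-1-\Delta)+D_R(y,x)\big)\ge\tfrac13K_0\Delta^2+D_R(y,x).
\]
In particular, $f$ is short-range $48$-Lipschitz relative to $\hat R$.

Next, let $y\in\X(x)$ and suppose that $v:=\ip{\nabla R(x)}{x-y}>0$. Convexity gives $v\le R(2x-y)-R(x)\le K_0$. Since $v=D_R(y,x)-K_0\Delta$, either $D_R(y,x)\ge v/2$ or $|\Delta|\ge v/(2K_0)$. In both cases $D_{\hat R}(y,x)\ge v^2/(12K_0)$. Therefore
\[
\ip{M\nabla\hat R(x)}{x-y}\le Mev\le Me\sqrt{6K_0}\,\sqrt{2D_{\hat R}(y,x)}\le\sqrt{2D_{\hat R}(y,x)} .
\]
So $\hat f:=f+M\hat R$ is short-range $49$-Lipschitz and $M$-strongly convex relative to $\hat R$.

Since $\hat R$ is known, a local query to $\hat f$ is equivalent to a local query to $f$. Also $M\osc\hat R\le(e-1)/16<1/8$, so a gap of $1/4$ for $f$ gives a gap of at least $1/8$ for $\hat f$. The lower bound now follows as in the previous proof. The upper bound is Corollary~\ref{cor:ftrl}(b), since $\osc\hat R$ and $1/M$ are both $O(\log n)$.
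\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

The barrier is strictly convex and tends to infinity at the boundary of $\X$, so the minimizers in Algorithm~\ref{alg} exist and are unique.

\begin{lemma}\label{lem:stable}
Let $f$ be short-range $L$-Lipschitz relative to $R$, let $x\in\Xo$, and let $g\in\partial f(x)$. Suppose that $\eta^2L^2\le\beta/2$, and let $x^+$ minimize $\eta\ip g\cdot+D_\Phi(\cdot,x)$ over $\Xo$. Then
\[
\eta\ip g{x-x^+}-D_\Phi(x^+,x)\le\frac{\eta^2L^2}2\qquad\text{and}\qquad f(x)-f(x^+)\le2\eta L^2 .
\]
\end{lemma}

\begin{proof}
The function $\chi(y):=\eta\ip g{x-y}-D_\Phi(y,x)$ is concave, vanishes at $x$, and is maximized at $x^+$. Let $y\in\Xo$ satisfy $r:=\|y-x\|_{\nabla^2B(x)}\le1$. By~\eqref{eq:barrier} we have $y\in\X(x)$, and
\[
\chi(y)\le\eta L\sqrt{2D_R(y,x)}-D_R(y,x)-\beta D_B(y,x)\le\frac{\eta^2L^2}2-\beta\big(r-\log(1+r)\big).
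\]
At $r=1$ the right side is negative, because $1-\log2>1/4$. But $\chi\ge0$ on the segment from $x$ to $x^+$, so this segment stays in the region $r<1$. Taking $y=x^+$ gives the first claim.

For the second, put $v:=\ip g{x-x^+}$. Since $\chi(x^+)\ge0$ and $x^+\in\X(x)$, we have $v\ge0$ and $\eta v\ge D_R(x^+,x)\ge v^2/(2L^2)$. Thus $f(x)-f(x^+)\le v\le2\eta L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $z':=(1-1/T)z+x_1/T\in\Xo$. By the last property in~\eqref{eq:barrier}, the derivative of $s\mapsto B(x_1+s(z-x_1))$ is at most $n/(1-s)$. Hence $B(z')-B(x_1)\le n\log T$. Since $\nabla\Phi(x_1)=0$,
\begin{align*}
D_\Phi(z',x_1)&=\Phi(z')-\Phi(x_1)\le K+\beta n\log T\le2K,\\
D_R(z,x_1)&=R(z)-R(x_1)+\beta\ip{\nabla B(x_1)}{z-x_1}\le K+\beta n\le2K .
\end{align*}
By convexity and Theorem~\ref{thm:equiv},
\begin{equation}\label{eq:shrink}
f_t(z')-f_t(z)\le\frac{f_t(x_1)-f_t(z)}T\le\frac{2L\sqrt K}T .
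\end{equation}

Each inner step satisfies $\nabla\Phi(y_{t,i+1})=\nabla\Phi(y_{t,i})-\eta g_{t,i}$. The three-point identity for Bregman divergences and the first part of Lemma~\ref{lem:stable} give
\[
f_t(y_{t,i})-f_t(z')\le\ip{g_{t,i}}{y_{t,i}-z'}\le\frac{D_\Phi(z',y_{t,i})-D_\Phi(z',y_{t,i+1})}\eta+\frac{\eta L^2}2 .
\]
The second part of the lemma gives $f_t(x_t)-f_t(y_{t,i})\le2(i-1)\eta L^2$. Add these two bounds to~\eqref{eq:shrink}, average over $i$, and sum over $t$. The divergences telescope, and we obtain
\[
\Regret_T(z)\le\frac{2K}{q\eta}+q\eta L^2T+2L\sqrt K .
\]
By the choice of $\eta$, the first term is at most $L\sqrt{2KT}+2L\sqrt{2Kn(1+\log T)}/q$, and the second is at most $L\sqrt{2KT}$. The theorem follows since $2\sqrt2<3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The lower bound is Corollary~\ref{cor:lower}.

If $W=T$, always play a minimizer of $R$. By Theorem~\ref{thm:equiv}, the regret is at most $TL\sqrt{2K}$. If $W=\sqrt n/q$, use Theorem~\ref{thm:upper}. When $T\le n^2$ we have $1+\log T\le C\log n$. When $T>n^2$ we have $n(1+\log T)\le2T$, so the second term of that theorem is $O(\sqrt T)$.
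\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:offline}]
For the upper bound, run Algorithm~\ref{alg} on the fixed loss with $q=1$, and output the average of the iterates. By Theorem~\ref{thm:upper}, its error is at most $\varepsilon$ for some $T=O(a+\sqrt{an\log n})$. This is $O(\sqrt{an\log n})$ because $a\le n$.

For the lower bound, put $c_1:=1/(3\cdot192^2C_0)$. Choose a power of two $k$ with $c_1a/4<n/k^2\le c_1a$, and let $m:=\lfloor n/k\rfloor$. With suitable constants in the hypothesis $C\log n\le a\le cn$, we have $k\ge2^{20}$, $m\ge k$ and $\log k\le c_1a$. Hence $K_0\le2C_0c_1a<a/192^2$, so the gap~\eqref{eq:gap} exceeds $\varepsilon$. Count the output of the algorithm as one more query. By Theorem~\ref{thm:hard}(c), success with probability $2/3$ requires $\Omega(m/\log n)$ queries, and $m=\Omega(\sqrt{an})$.
\end{proof}

\end{document}
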